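# Ties Make Passive Learners Pay for Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kpotufe, Yuan and Zhao proved that active and passive learning share the same minimax rate when the margin condition allows ties between labels and the marginal is near uniform. That comparison lets both learners know the smoothness $\alpha$ of the regression function. We determine how far it extends when $\alpha$ is unknown. In an explicit critical range, a passive learner needs $\log\log n$ times more labels, and this factor is exact. An active learner loses only a constant, and so does a passive learner when ties are excluded. Ties therefore affect passive rates, and active learning can gain in their presence. For $d$-dimensional data in a space of higher dimension, with margin exponent $\beta$ and $\alpha\beta<d$, the critical range contains every rate faster than $n^{-1/2}$. For full-dimensional data it is $d/2\le\alpha\beta\le1$. Outside this range, a single passive learner adapts with no loss in rate.

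## 1 INTRODUCTION

Let $Y\in\{\pm1\}$ and $f(x)=\mathbb E[Y|X=x]$. Tsybakov's margin condition is used in two forms:
$$\text{(i)}\ \ P_X(|f|\le\tau)\lesssim\tau^\beta,\qquad\qquad\text{(ii)}\ \ P_X(0<|f|\le\tau)\lesssim\tau^\beta .$$
Only (ii) allows the set of *ties* $\{f=0\}$ to have positive mass. Suppose that $f$ is $\alpha$-Hölder, that $P_X$ satisfies a strong density condition in dimension $d$, and that $\alpha\beta<d$. The passive minimax excess risk is then of order $n^{-\rho(\alpha)}$ (Audibert and Tsybakov, 2007), where
$$\rho(\alpha)=\frac{\alpha(1+\beta)}{2\alpha+d}.$$
Active learners improve this exponent under (i) (Minsker, 2012; Locatelli et al., 2017). Under (ii), Kpotufe, Yuan and Zhao (2022) showed that they gain at most a constant factor. Yuan et al. (2024) extended that result to many classes.

To conclude that there is no gain, one needs a passive learner attaining $n^{-\rho(\alpha)}$, and the standard one is tuned to $\alpha$. Under (i) the tuning is harmless, because aggregation on held-out data adapts to $\alpha$ at constant cost (Lecué, 2006). That argument bounds the disagreement between a classifier and the Bayes rule by a power of the excess risk, and no such bound holds with ties.

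Methods that control $f$ pointwise do tolerate ties, but they lose logarithms. Lepski-type nearest neighbor rules lose a factor $\log n$ in sample size (e.g., Cai and Wei, 2021), and the adaptive active learner of Kpotufe et al. (2022) loses $\log^4n$. We find the true cost under (ii), for data of dimension $d$ in a cube of dimension $D\ge d$.

- **Passive learners must lose a factor $\log\log n$** when $\alpha\beta\ge d/2$ and either $D>d$ or $\alpha\beta\le1$ (Theorem 1). This happens already for the uniform marginal on $[0,1]$.
- **They never need to lose more**, and outside this range they lose only a constant (Theorem 2). In particular, for $D=d\ge3$ the no-gain theorem extends to unknown smoothness.
- **Active learners lose only a constant** (Theorem 3). They therefore gain a factor of exact order $\log\log n$ in the critical range.

Kpotufe et al. (2022) identify two sources of savings: covering the space evenly, and abandoning regions that are already resolved. The gain found here has a third source. By labeling a few points many times, a learner can tell ties from weak signal and so compare candidate classifiers accurately. Its queries need not even depend on earlier labels.

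Several ingredients come from earlier work. Hiding sparse bumps among ties is the idea of Kpotufe et al. (2022). The undetectability of sparse mixtures goes back to Ingster (1997), and averaging likelihood ratios over scales produces the iterated logarithm in adaptive testing (Spokoiny, 1996). Predicting from the smallest significant neighborhood appears in Balsubramani et al. (2019) and Cai and Wei (2021). Repeated queries are used by Kääriäinen (2006) and Hanneke and Yang (2015).

**Paper Outline.** Section 2 fixes the setting and Section 3 states the results. Section 4 gives the proofs, with three technical lemmas deferred to the appendix.

## 2 PROBLEM SETTING

Fix integers $1\le d\le D$ and constants $\beta,\lambda>0$, $C_\beta>1$ and $0<c_d\le1/16$. The pair $(X,Y)$ takes values in $[0,1)^D\times\{\pm1\}$. Distances are in the sup norm, and $\ell=\log\log n$.

**Definition 1.** For $\alpha\in(0,1]$, $f$ is **$(\lambda,\alpha)$-Hölder** if $|f(x)-f(x')|\le\lambda\|x-x'\|^\alpha$ on $[0,1)^D$.

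A **cell** of level $j$ is a half-open dyadic cube $C$ of side $2^{-j}$. We write $|C|=2^{-jd}$, which is its volume when $D=d$, and $C^{(i)}$ for its ancestor of level $j-i$. A cell is **charged** if $P_X(C)>0$.

**Definition 2.** $P_X$ satisfies the **strong density condition** if $w(C)\doteq P_X(C)/|C|\ge c_d$ for every charged cell $C$.

The case $D=d$ is the setting of Kpotufe et al. (2022). The case $D>d$ describes data of intrinsic dimension $d$.

### 2.1 Passive and Active Learning

A passive learner receives $n$ i.i.d. pairs. An active learner may draw unlabeled points from $P_X$, and makes $n$ queries at points of the support. Each query at $x$ returns a fresh draw from $P_{Y|X=x}$. Either learner $\hat h$ may be randomized, and it outputs a classifier $\hat h_n$. The excess risk of a classifier $h$ is
$$\mathcal E(h)=\int|f|\,\mathbb 1\{hf<0\}\,dP_X .$$
We write $\mathcal E_V(h)$ for the same integral over a set $V$.

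### 2.2 Margin Assumption and Adaptation

**Definition 3.** The **margin condition** (TMC) requires $P_X(0<|f|\le\tau)\le C_\beta\tau^\beta$ for all $\tau>0$.

Let $\mathcal P(\alpha)$ be the class of distributions satisfying Definitions 1–3, and let
$$\mathcal R_n(\hat h,\alpha)=\sup_{P\in\mathcal P(\alpha)}\mathbb E\,\mathcal E(\hat h_n).$$

**Definition 4.** A learner has **overhead** $a_n$ on a set $A\subset(0,1]$ if
$$\sup_{\alpha\in A}\ (n/a_n)^{\rho(\alpha)}\,\mathcal R_n(\hat h,\alpha)=O(1).$$

The overhead is the factor lost in sample size by not knowing $\alpha$. Theorem 1 of Kpotufe et al. (2022) states that $\mathcal R_n(\hat h,\alpha)\gtrsim n^{-\rho(\alpha)}$ for every active learner when $D=d$ and $\alpha\beta\le d$. Their hard distributions share one marginal, so unlabeled data do not affect the bound. Placing them on a face of the cube covers $D>d$. Hence no learner has overhead $o(1)$.

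**Definition 5.** The exponent $\alpha$ is **critical** if $d/2\le\alpha\beta<d$ and, in the case $D=d$, also $\alpha\beta\le1$.

The condition $\alpha\beta\ge d/2$ is equivalent to $\rho(\alpha)\ge1/2$.

## 3 OVERVIEW OF RESULTS

### 3.1 A Lower Bound for Passive Learners

Let $A_n$ be the set of $\alpha\in(0,1]$ such that $d/2+1/\ell\le\alpha\beta\le d-1/\ell$ and, if $D=d$, also $\alpha\beta\le1+2/\ell$.

**Theorem 1.** *There are $c>0$ and $n_0$, depending only on $d,\beta,\lambda,C_\beta$, with the following property. For $n\ge n_0$, every passive learner, even one that is told $P_X$, satisfies*
$$\mathcal R_n(\hat h,\alpha)\ \ge\ c\left(\frac{\log\log n}{n}\right)^{\rho(\alpha)}$$
*for all $\alpha\in A_n$ outside a set of outer Lebesgue measure at most $(\log n)^{-1/3}$. For $D=d=1$ this holds with $P_X$ uniform on $[0,1)$.*

**Remark 1.** Letting the constants depend on $\alpha$ does not help. Suppose that $D>d$ or $d=1$. Then
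$$\limsup_n\ (n/\ell)^{\rho(\alpha)}\,\mathcal R_n(\hat h,\alpha)\ge c$$
for almost every critical $\alpha$. Indeed, a critical $\alpha$ with $\alpha\beta>d/2$ that violates this belongs to all but finitely many of the exceptional sets, and such $\alpha$ form a null set.

The proof hides bumps with squared signal-to-noise ratio about $\ell$ in a region of ties. A learner that knew their width would find their signs. When $\alpha\beta>d/2$, however, the bumps are too few for the sample to reveal the width. The learner must then prepare for many widths at every point, and pure noise at one of the wrong widths looks as strong as the bump.

### 3.2 Upper Bounds

To lighten notation we give the learners $3n$ labels. This changes only constants.

#### 3.2.1 An Adaptive Passive Procedure

Let $J$ be the largest integer with $n2^{-Jd}\ge\log^2n$, and let $K=\lfloor\log_2n\rfloor$. The procedure uses only cells of level at most $J$. Split the data into samples $S_0$ and $S'$ of size $n$, and samples $S_k$ of size $n_k=\lfloor n/(2k^2)\rfloor$ for $1\le k\le K$.

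Let $N(C)$ be the number of points of $S_0$ in $C$, and let $\hat f(C)$ be their mean label, or zero if there are none. The **histogram** $h_j$ predicts $\operatorname{sign}\hat f(C)$ on each cell $C$ of level $j$, with $\operatorname{sign}0=1$.

When $D=d$, a cell may also draw evidence from ancestors that have no holes. For $C$ of level $j$, call step $i\ge1$ **available** if $i\le j$, $j+i^2\le J$, and every subcell $C'\subset C^{(i)}$ of level $j+i^2$ has $N(C')>0$. In that case let $F_i(C)$ be the unweighted average of $\hat f(C')$ over these subcells. Let $I(C)\ge0$ be the largest $i$ such that steps $1,\dots,i$ are all available.

A cell $C$ is **$k$-significant** if $n|C|\hat f(C)^2\ge2^k$ and at least one of the following holds.

- **(C1)** $N(C)\hat f(C)^2\ge32\ell$.
- **(C2)** $D=d$, and $\max\{N(C)\hat f(C)^2,\ n|C^{(i)}|F_i(C)^2\}\ge i^4$ for all $1\le i\le I(C)$.

The **anchor** of $x$ at stage $k$ is the smallest $k$-significant cell containing $x$, if there is one. The points with a given anchor form a **piece**.

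> **Algorithm 1 (passive).**
>
> 1. Set $g_0\equiv1$.
> 2. For $k=1,\dots,K$, obtain $g_k$ from $g_{k-1}$ by treating each stage-$k$ piece as follows. Let $C$ be its anchor, let $\sigma=\operatorname{sign}\hat f(C)$, and let $B$ be the part of the piece where $g_{k-1}\ne\sigma$. Suppose that $N$ points of $S_k$ fall in $B$. Relabel $B$ as $\sigma$ if their labels satisfy $\sum\sigma Y>\sqrt{2kN}$.
> 3. Find the histogram with the smallest error rate on $S'$. Output it if it beats $g_K$ on $S'$ by more than $2\sqrt{(\log n)/n}$. Otherwise output $g_K$.

Early stages detect weak signal but make frequent errors. Later stages repair those errors where the signal is strong, and the test on $S_k$ limits the harm they do elsewhere. The algorithm depends only on $n$, $d$ and $D$.

#### 3.2.2 Passive Rates

**Theorem 2.** *For $\alpha\in(0,1]$ with $\alpha\beta\le d$, Algorithm 1 satisfies*

*(a) $\mathcal R_n(\hat h,\alpha)\lesssim(\log\log n/n)^{\rho(\alpha)}$;*

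*(b) $\mathcal R_n(\hat h,\alpha)\lesssim n^{-\rho(\alpha)}$ if $\alpha\beta<d/2$;*

*(c) $\mathcal R_n(\hat h,\alpha)\lesssim n^{-\rho(\alpha)}$ if $D=d$ and $\alpha\beta>1$.*

*Each bound is uniform over compact sets of $\alpha$ satisfying its hypotheses.*

Part (c) has a geometric explanation. When $\alpha\beta>1$, the margin condition forces most bumps to descend to zero across holes in the support. A typical point of a full-dimensional support lies near holes at only a few scales. The holes therefore reveal the width of the bumps.

#### 3.2.3 Active Rates

Let $\mathcal T$ be the set of powers of two in $[n^{-1/2}\log^2n,\,1]$.

> **Algorithm 2 (active).**
>
> 1. Label $n$ draws from $P_X$ and form the histograms $h_0,\dots,h_J$.
> 2. For each $t\in\mathcal T$, let $m_t=\lceil256t^{-2}\log n\rceil$. Draw $N_t=\lfloor n/(m_t\log n)\rfloor$ new points and query each one $m_t$ times. Let $\hat p_t(h)$ be the fraction of these points $X$ whose mean label $\bar Y$ satisfies $h(X)\bar Y\le-t/4$.
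> 3. Output a histogram minimizing $\Phi(h)=\sum_{t\in\mathcal T}t\,\hat p_t(h)$.

**Theorem 3.** *Algorithm 2 satisfies $\mathcal R_n(\hat h,\alpha)\lesssim n^{-\rho(\alpha)}$, uniformly over compact sets of $\alpha\in(0,1]$ with $\alpha\beta<d$.*

**Corollary 1.** *Let $A\subset(0,1]\cap(0,d/\beta)$ be a compact interval. The optimal overhead on $A$ has the following order.*

| | Passive | Active |
|---|---|---|
| $A$ has no critical point | $1$ | $1$ |
| $A$ has a critical point in its interior | $\log\log n$ | $1$ |

*Proof.* Theorems 2 and 3 give the upper bounds, and no learner has overhead $o(1)$. Let $\alpha_0$ be a critical interior point. For large $n$, the set $A\cap A_n$ contains every $\alpha$ with $1/\ell\le(\alpha-\alpha_0)\beta\le2/\ell$. This interval is longer than $(\log n)^{-1/3}$, so Theorem 1 applies to one of its points. ∎

**Remark 2.** Ties are the cause of the gap. Under (i), any $M\ge3$ classifiers can be aggregated from $n$ fresh examples, with expected excess risk at most a constant times that of the best one plus $O((\log M/n)^{(1+\beta)/(2+\beta)})$ (Lecué, 2006, Corollary 1). Applied to the histograms, together with Proposition 4 below, this gives passive overhead $1$ whenever $\alpha\beta<d$.

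## 4 ANALYSIS

Throughout, $n$ is large. We use two standard inequalities.

- *Hoeffding.* For independent $Y_i\in[-1,1]$, $\ \mathbb P(\sum_i b_i(Y_i-\mathbb EY_i)\ge t)\le\exp(-t^2/(2\sum_i b_i^2))$.
- *Chernoff.* For binomial $N$, $\ \mathbb P(N\le\mathbb EN/2)\le e^{-\mathbb EN/8}$, and $\mathbb P(N\ge2z)\le e^{-z/3}$ whenever $z\ge\mathbb EN$.

### 4.1 Proof of Theorem 1

Let $M=\lceil\sqrt{\log n}\,\rceil$ and $q=\lceil2\ell\rceil$. Associate with each $\alpha$ the level
$$j(\alpha)=\left\lceil\frac{\log_2(n/\ell)}{2\alpha+d}\right\rceil .$$
Each value of $j(\cdot)$ is taken on an interval of length $O(1/\log n)$. A subset of $A_n$ of outer measure greater than $(\log n)^{-1/3}$ therefore has $\gtrsim(\log n)^{2/3}\gg Mq$ distinct levels. It thus contains $\alpha_1,\dots,\alpha_M$ whose levels $j_m=j(\alpha_m)$ satisfy $j_{m+1}\ge j_m+q$.

It suffices to show that, for any such sequence in $A_n$, the claimed bound holds at one of the $\alpha_m$. With $r_m=2^{-j_m}$,
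$$2^{-d-2}\,\ell\ \le\ n\,r_m^{2\alpha_m+d}\ \le\ \ell. \tag{1}$$
In particular $r_m\le(\ell/n)^{1/(d+2)}$, so $r_m^{1/\ell}$ is smaller than any fixed power of $1/\log n$. All $o(1)$ terms below are uniform in the sequence and in the learner.

#### 4.1.1 Construction of Joint Distributions

The set $A_n$ is empty when $D=d\ge3$, which leaves three cases. In each, $X$ is a one-to-one function of a base point $U\in[0,1)^d$ whose law $\nu$ has density at most $2$. The marginal is the same for all $m$, so it does not reveal the scale.

**(a) $D=d=1$.** Take $X=U$ uniform.

**(b) $D=d=2$.** Let $\Gamma\subset[0,1)$ be the set of numbers whose binary digits in positions $j_m+1,\dots,j_m+q$ are not all equal, for every $m$. Take $X=U$ uniform on $\Gamma^2$.

The set $\Gamma$ has measure at least $1-M2^{1-q}=1-o(1)$. A dyadic interval fixes an initial string of digits, and so partly fixes at most one of the $M$ disjoint blocks. If it meets $\Gamma$ in positive measure, then $\Gamma$ fills at least a fraction $\frac12(1-M2^{1-q})\ge\frac14$ of it. Strong density therefore holds with constant $1/16$. Also, $\Gamma^2$ stays at distance at least $2^{-q}r_m$ from the boundaries of the cells of level $j_m$.

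**(c) $D>d$.** Take $U$ uniform and $X=(U,\xi(U),0,\dots,0)$, where
$$\xi(u)=\sum_{m=1}^M\sum_{t=1}^d2^{-j_m-t}\,\mathrm{digit}_{j_m}(u_t).$$
The first $j$ binary digits of $\xi(u)$ are determined by the first $j$ digits of the coordinates of $u$. Every charged cell $C$ therefore has mass exactly $|C|$.

We claim that if $u,u'$ lie in different base cells of level $j_m$, then their images satisfy
$$\|x-x'\|\ge2^{-d-1}r_m. \tag{2}$$
Let $m'\le m$ be the first index at which their cells differ. If $\|u-u'\|\ge r_{m'}$, then (2) holds. Otherwise the two cells of level $j_{m'}$ are adjacent in some coordinate, so the digits in position $j_{m'}$ of that coordinate differ. The terms of $\xi(u)$ and $\xi(u')$ with index below $m'$ agree. Those with index $m'$ differ in total by at least $2^{-d}r_{m'}$, and the later ones by at most $2^{-q}r_{m'}$. This proves (2).

**Regression functions.** In the rest of Section 4.1, cells are cells of the base cube and we identify $x$ with $u$. Let $\kappa=2^{-d-2}\min(\lambda,1)$, and let $C_m(u)$ be the cell of level $j_m$ containing $u$. Set
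$$\psi_m(u)=\begin{cases}\kappa\,\mathrm{dist}(u,\partial C_m(u))^{\alpha_m}&\text{in cases (a) and (b)},\\ \kappa\, r_m^{\alpha_m}&\text{in case (c)}.\end{cases}$$
For a vector $\omega$ with entries in $\{-1,0,1\}$, indexed by the cells of level $j_m$, define
$$f_{m,\omega}(u)=\omega_{C_m(u)}\,\psi_m(u).$$
Put $\pi_m=p_0\,r_m^{\alpha_m\beta}$ with $p_0=\min(1,C_\beta\kappa^\beta/512)$. Call $\omega$ **admissible** if it has at most $2\pi_mr_m^{-d}$ nonzero entries.

#### 4.1.2 Establishing the Lower Bound

**Proposition 1.** *If $\omega$ is admissible, then $f_{m,\omega}$ defines a distribution in $\mathcal P(\alpha_m)$.*

*Proof.* Drop the index $m$. In cases (a) and (b), $f$ is $(\kappa,\alpha)$-Hölder on each cell and vanishes on cell boundaries, so it is $(2\kappa,\alpha)$-Hölder. In case (c), (2) shows that $f$ is $(2^{d+2}\kappa,\alpha)$-Hölder on the range of $X$. McShane's extension, truncated to $[-1,1]$, keeps this constant.

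For TMC, write $\tau=\kappa(tr)^\alpha$. Let $\varphi(t)$ be the largest fraction of a cell occupied by support points with $0<\psi\le\tau$. Then
$$\nu(0<|f|\le\tau)\le4\pi\,\varphi(t).$$
We claim that $\varphi(t)\le128\,t^{\alpha\beta}$. This is clear for $t\ge1$, so let $t<1$.

- In case (a), $\varphi(t)\le2t$ and $\alpha\beta\le1$.
- In case (b), $\varphi(t)=0$ for $t<2^{-q}$. For larger $t$, $\varphi(t)\le4t$ and $t^{1-\alpha\beta}\le2^{2q/\ell}\le32$.
- In case (c), $\varphi(t)=0$.

Hence $\nu(0<|f|\le\tau)\le512\,p_0(tr)^{\alpha\beta}\le C_\beta\tau^\beta$. ∎

Let $\mathbb E_0$ denote expectation when $f\equiv0$. A single bump of sign $\sigma$ in a cell $C$ of level $j_m$ has likelihood ratio
$$L_C^\sigma=\prod_{i:\,U_i\in C}\big(1+\sigma Y_i\psi_m(U_i)\big).$$
The probability of misclassifying $u$ when it lies in one such bump of random sign is
$$e_m(u)=\tfrac12\sum_{\sigma=\pm1}\mathbb E_0\big[L^\sigma_{C_m(u)}\,\mathbb 1\{\hat h_n(u)\ne\sigma\}\big]\in[0,1].$$

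**Proposition 2.** *For every $m$,* $\ \mathcal R_n(\hat h,\alpha_m)\ge\pi_m\int\psi_m\,(e_m-o(1))\,d\nu$.

*Proof.* Drop the index $m$. Draw the entries of $\omega$ independently, equal to $+1$ or $-1$ with probability $\pi/2$ each and to $0$ otherwise. By Proposition 1,
$$\mathcal R_n(\hat h,\alpha)\ge\sum_C\sum_\sigma\frac\pi2\int_C\psi(u)\,\mathbb P\big(\omega\text{ admissible},\ \hat h_n(u)\ne\sigma\ \big|\ \omega_C=\sigma\big)\,d\nu(u).$$
We have $\pi r^{-d}\ge p_0r^{-1/\ell}\to\infty$. So $\omega$ is admissible with probability $1-o(1)$, also conditionally on $\omega_C=\sigma$.

Given $\omega_C=\sigma$, the data have likelihood ratio $L_C^\sigma\Lambda$, where
$$\Lambda=\prod_{C'\ne C}\Big(1+\pi\Big(\frac{L^+_{C'}+L^-_{C'}}2-1\Big)\Big).$$
Condition on $\mathbf U=(U_1,\dots,U_n)$ in the event of Lemma 1 below. Under $\mathbb E_0$, the factors belonging to different cells are independent with mean one. Therefore
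$$\mathbb E_0[(\Lambda-1)^2\mid\mathbf U]\le\exp\big(\pi^2r^{-d}(\log n)^{1/16}\big)-1=o(1),$$
because $\pi^2r^{-d}\le r^{2\alpha\beta-d}\le r^{2/\ell}$. By the same independence, $\mathbb E_0[L_C^\sigma|\Lambda-1|\mid\mathbf U]=o(1)$.

The law of $\mathbf U$ does not depend on $\omega$. So replacing $L_C^\sigma\Lambda$ by $L_C^\sigma$ changes every probability by $o(1)$, and the claim follows. ∎

**Proposition 3.** *Uniformly in $u$,* $\ \frac1M\sum_me_m(u)\ge\frac12-o(1)$.

*Proof.* Let $\bar L^\sigma=\frac1M\sum_mL^\sigma_{C_m(u)}$, which has conditional mean one. On the event of Lemma 1,
$$\mathbb E_0[(\bar L^\sigma-1)^2\mid\mathbf U]\le\frac{(\log n)^{1/16}}M+\exp(\ell2^{-\ell})-1=o(1).$$
Off that event, $\mathbb E_0[|\bar L^\sigma-1|\mid\mathbf U]\le2$. Thus $\mathbb E_0|\bar L^\sigma-1|=o(1)$, and
$$\frac1M\sum_me_m(u)\ \ge\ \frac12\sum_\sigma\mathbb E_0\,\mathbb 1\{\hat h_n(u)\ne\sigma\}-o(1)\ =\ \frac12-o(1).\qquad∎$$

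*Proof of Theorem 1.* By Proposition 3, some $m$ has $\int e_m\,d\nu\ge2/5$. We have $\psi_m\le\kappa r_m^{\alpha_m}$ everywhere, and $\psi_m\ge\kappa r_m^{\alpha_m}/(40d)$ outside a set of $\nu$-measure at most $1/10$. Proposition 2 and (1) now give
$$\mathcal R_n(\hat h,\alpha_m)\ \ge\ p_0\,\kappa\,r_m^{\alpha_m(1+\beta)}\Big(\frac3{400d}-o(1)\Big)\ \gtrsim\ (\ell/n)^{\rho(\alpha_m)}.\qquad∎$$

#### 4.1.3 Supporting Lemma

**Lemma 1.** *With probability $1-o(1)$ over $\mathbf U$, the following holds for all $m$, all $\sigma$ and all cells $C$ of level $j_m$. First, $\mathbb E_0[(L_C^\sigma)^2\mid\mathbf U]\le(\log n)^{1/16}$. Second, $\mathbb E_0[L_C^\sigma L_{C'}^\sigma\mid\mathbf U]\le\exp(\ell2^{-\ell})$ for every $C'\subset C$ of level $j_{m'}$ with $m'>m$.*

*Proof.* By (1) and $\alpha_m\ge1/(2\beta)$, the quantity $nr_m^d$ is at least a fixed positive power of $n$. Chernoff's inequality and a union bound show that, with probability $1-o(1)$, every cell of every level $j_m$ holds at most $4nr_m^d$ points.

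On this event, for $m'\ge m$ and $C'\subseteq C$,
$$\mathbb E_0[L_C^\sigma L_{C'}^\sigma\mid\mathbf U]=\prod_{U_i\in C'}\big(1+\psi_m(U_i)\psi_{m'}(U_i)\big)\le\exp\big(4\kappa^2n\,r_{m'}^d\,r_m^{\alpha_m}r_{m'}^{\alpha_{m'}}\big).$$
By (1) and $\kappa\le1/8$, the exponent is at most $\frac\ell{16}(r_{m'}/r_m)^{d/2}$. For $m'>m$ we have $r_{m'}/r_m\le2^{-2\ell}$. ∎

### 4.2 Proof of Upper Bounds

Fix $P\in\mathcal P(\alpha)$ with $\alpha\beta\le d$, and write $\rho=\rho(\alpha)$ and $\varepsilon=n^{-\rho}$. Then $\rho\le(\alpha+d)/(2\alpha+d)<1$. Enlarging $\lambda$, we may assume $\lambda\ge2$. All constants below are uniform over the compact sets in the theorems.

#### 4.2.1 Preliminaries

There are at most $2n/c_d$ charged cells of level at most $J$. By Chernoff's inequality, with probability at least $1-1/n$ all of them satisfy $N(C)\ge nP_X(C)/2$. Since $1/n\le\varepsilon$, we condition from now on on the $X$-values of $S_0$ and assume that this event holds.

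A cell is then occupied exactly when it is charged, and $I(C)$ is deterministic. Let $\bar f(C)$ and $\bar F_i(C)$ be the conditional means of $\hat f(C)$ and $F_i(C)$. Hoeffding's inequality gives
$$\mathbb P\big(|\hat f(C)-\bar f(C)|\ge t\big)\le2e^{-N(C)t^2/2},\qquad\mathbb P\big(|F_i(C)-\bar F_i(C)|\ge t\big)\le2e^{-c_dn|C^{(i)}|t^2/4}. \tag{3}$$

Put $\gamma_j=\lambda2^{-j\alpha}$ and $T_j=n2^{-jd}\gamma_j^2$. Let $j^*$ be the last level with $T_j\ge1$. Then $j^*\le J$ and $\gamma_j^{1+\beta}\asymp\varepsilon T_j^\rho$.

Call a cell of level $j\le j^*$ **pure** if $|f|\ge\gamma_j$ throughout it. Let $\mathcal W$ be the family of maximal pure cells that are charged, and let $\mathcal W_j$ consist of those of level $j$. The root is not pure. So each $Q\in\mathcal W_j$ has an impure parent, on which $|f|\le2\gamma_{j-1}$. By continuity there is a sign $\sigma_Q$ with
$$\gamma_j\le\sigma_Qf\le4\gamma_j\quad\text{on }Q. \tag{4}$$
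Outside $\bigcup\mathcal W$ we have $|f|\le2\gamma_{j^*}$ almost surely. Writing $\mu(V)=\int_V|f|\,dP_X$, TMC gives
$$\mu\Big(\big(\textstyle\bigcup\mathcal W\big)^c\Big)\lesssim\varepsilon,\qquad\sum_{Q\in\mathcal W_j}\mu(Q)\lesssim\varepsilon T_j^\rho,\qquad\sum_{j:\,T_j\le z}\ \sum_{Q\in\mathcal W_j}\mu(Q)\lesssim\varepsilon z^\rho. \tag{5}$$
The last bound holds because $(T_j)$ is geometric.

**Proposition 4.** $\mathbb E\,\mathcal E(h_{j^*})\lesssim\varepsilon$.

*Proof.* By (3) and (4), almost every point of a cell in $\mathcal W_j$ is misclassified with probability at most $2\exp(-c_d(\gamma_j/\gamma_{j^*})^2/4)$. By (5), the expected excess risk is
$$\lesssim\ \varepsilon+\sum_{j\le j^*}\gamma_j^{1+\beta}\exp\big(-c_d(\gamma_j/\gamma_{j^*})^2/4\big)\ \lesssim\ \varepsilon.\qquad∎$$

#### 4.2.2 Proof of Theorem 2

For $Q\in\mathcal W$, let $k_Q$ be the last stage at which $Q$ is significant, or $0$ if there is none. No cell is $(K+1)$-significant. Hence, for $0\le k\le K$, we have $k_Q\le k$ exactly when $Q$ is not $(k+1)$-significant. Define
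$$W_k=\sum_{Q\in\mathcal W}\mu(Q)\,\mathbb P(k_Q\le k)^{1/2}.$$

**Proposition 5.** $\ \mathbb E\,\mathcal E(g_K)\lesssim\varepsilon+\sum_{k=0}^K(k+1)^3\,2^{-k}\,W_k$.

*Proof.* Let $V_k$ be the complement of $\bigcup\{Q\in\mathcal W:k_Q\ge k\}$. Then $V_{K+1}$ is the whole space, and $\mathbb E\,\mu(V_k)\lesssim\varepsilon+W_{k-1}$ by (5). Telescoping gives
$$\mathcal E(g_K)=\mathcal E_{V_1}(g_0)+\sum_{k=1}^K\big(\mathcal E_{V_k}(g_k)-\mathcal E_{V_k}(g_{k-1})\big)+\sum_{k=1}^K\ \sum_{Q:\,k_Q=k}\mathcal E_Q(g_k). \tag{6}$$
The first term has mean $\lesssim\varepsilon+W_0$.

If a stage-$k$ piece meets a cell $Q$ with $k_Q\ge k$, then its anchor lies in $Q$. Each piece is therefore contained in $V_k$ or in one such $Q$. Given $S_0,\dots,S_{k-1}$, the sets $B$ of stage $k$ are fixed and $S_k$ is independent of them.

*Second term.* Relabeling $B$ changes the risk by $-\int_B\sigma f\,dP_X\le\mu(B)$. If this change is positive, then $\sigma Y$ has negative mean on $B$, and the test passes with probability at most $e^{-k}$. The $k$-th summand thus has mean at most $e^{-k}\,\mathbb E\,\mu(V_k)$.

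*Third term.* Let $Q\in\mathcal W_j$ and $\gamma=\gamma_j$, so that $\gamma\le1$. For $C\subseteq Q$ put $v(C)=n|C|\gamma^2$. Call $C$ a **false alarm** at stage $k$ if it is $k$-significant and either $\sigma_Q\hat f(C)<0$ or $v(C)<2^k/64$.

Suppose that $k_Q=k$, so that $Q$ is a union of stage-$k$ pieces. A piece anchored at a false alarm $C$ contributes at most $4\gamma P_X(C)$ to $\mathcal E_Q(g_k)$.

Any other piece proposes the correct sign. It contributes at most $4\gamma P_X(B)$, and only if the test fails. Let $z=n_kP_X(B)\gamma^2$ and suppose that $z\ge16k$. With probability at least $1-e^{-z/8}$ we have $N\ge z/(2\gamma^2)$. In that case $\sqrt{2kN}\le N\gamma/2$, and the test fails with probability at most $e^{-N\gamma^2/8}\le e^{-z/16}$. For every value of $z$, the expected contribution of the piece is therefore
$$\lesssim\frac{k}{n_k\gamma}\lesssim\frac{k^3}{n\gamma}.$$
At each level, $Q$ has at most $P_X(Q)/(c_d|C|)$ charged subcells $C$. So the number of anchors with $v(C)\ge2^k/64$ is $\lesssim2^{-k}n\gamma^2P_X(Q)$. Together, the pieces not anchored at false alarms contribute $\lesssim k^32^{-k}\mu(Q)$.

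Let $p_C$ be the probability that $C$ is a false alarm at stage $k$. By Cauchy–Schwarz,
$$\mathbb E\big[\mathbb 1\{k_Q=k\}\,\mathcal E_Q(g_k)\big]\lesssim\mathbb P(k_Q\le k)^{1/2}\Big(k^32^{-k}\mu(Q)+\gamma\sum_{C\subseteq Q}P_X(C)\,p_C^{1/2}\Big).$$
Lemma A.2 bounds the last sum by $O(2^{-k}P_X(Q))$, and $\gamma P_X(Q)\le\mu(Q)$. Summing over $Q$ and $k$ in (6) finishes the proof. ∎

**Proposition 6.** *We have $W_k\lesssim\varepsilon(2^k+\ell)^\rho$. If $D=d$ and $\alpha\beta>1$, then $W_k\lesssim\varepsilon2^{k\rho}$.*

*Proof.* Call $Q\in\mathcal W_j$ *faint* if $|\hat f(Q)|<\gamma_j/2$. By (3) and (4), this has probability at most $2e^{-c_dT_j/16}$. By (5) and subadditivity of the square root, these events contribute $O(\varepsilon)$ to $W_k$. If $Q$ is not faint, then
$$n|Q|\hat f(Q)^2\ge T_j/4,\qquad N(Q)\hat f(Q)^2\ge w(Q)T_j/8. \tag{7}$$
So $Q$ is $(k+1)$-significant, through (C1), once $T_j$ exceeds a constant multiple of $2^k+\ell$. The first claim follows from (5).

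Now let $D=d$ and $\alpha\beta>1$. The levels with $T_j<2^{k+3}$ contribute $O(\varepsilon2^{k\rho})$. At the other levels, a cell that is neither faint nor $(k+1)$-significant must violate (C2) at some step $i\le I(Q)$. It remains to prove that $\sum_iZ_i\lesssim\varepsilon$, where
$$Z_i=\sum_{Q\in\mathcal W:\ I(Q)\ge i}\mu(Q)\ \mathbb P\big(Q\text{ is not faint and violates step }i\big)^{1/2}.$$
By (7), only cells with $w(Q)T_j<8i^4$ contribute. These satisfy
$$w(Q)\le8i^4,\qquad1\le T_j\le8i^4/c_d. \tag{8}$$
In particular $Z_i\lesssim\varepsilon i^4$, so any fixed number of steps can be ignored. Assume that $i$ is large enough that $2^{i/2}\ge i^4$ and $2^{-\alpha i^2}\le\frac12\,2^{-di/4}$.

For $Q\in\mathcal W_j$, set $b=\gamma_j2^{-di/4}$. Call $Q$ *regular* if the Lebesgue average of $\sigma_Qf$ over $Q^{(i)}$ is at least $3b$.

On cells of level $j+i^2$, $f$ oscillates by at most $\gamma_j2^{-\alpha i^2}\le b$. A regular $Q$ therefore has $\sigma_Q\bar F_i(Q)\ge2b$. On the other hand, $n|Q^{(i)}|b^2=T_j2^{di/2}\ge i^4$, so a violation of step $i$ requires $|F_i(Q)|<b$. By (3), this has probability at most $2\exp(-c_d2^{i/2}/4)$.

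For the irregular cells, (4) and (8) give $\mu(Q)\le32\,i^4\gamma_j|Q|$, and Lemma A.3 bounds their total volume at each level. Summing over the levels allowed by (8),
$$Z_i\lesssim\varepsilon\,i^4e^{-c_d2^{i/2}/8}+\varepsilon\,i^8\Big(2^{4di-(\alpha\beta-1)i^2}+2^{-\beta di/4}\Big).$$
This is summable in $i$ because $\alpha\beta>1$. ∎

*Proof of Theorem 2.* Since $\rho<1$, Propositions 5 and 6 give $\mathbb E\,\mathcal E(g_K)\lesssim\varepsilon\ell^\rho$ in general, and $\mathbb E\,\mathcal E(g_K)\lesssim\varepsilon$ in case (c).

With probability at least $1-2(J+2)n^{-2}$, the error rates on $S'$ of $g_K$ and of all histograms are within $\sqrt{(\log n)/n}$ of their means. On this event, step 3 ensures that
$$\mathcal E(\hat h_n)\le\min\Big\{\mathcal E(g_K),\ \mathcal E(h_{j^*})+4\sqrt{(\log n)/n}\Big\}.$$
The first entry gives (a) and (c). The second gives (b), by Proposition 4 and because $\rho<1/2$ when $\alpha\beta<d/2$. ∎

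#### 4.2.3 Proof of Theorem 3

Since $|\mathcal T|\le\log n$, the algorithm uses at most $2n$ labels. Condition on the histograms and let $p_t(h)=\mathbb E\,\hat p_t(h)$. At scale $t$, we have $|\bar Y-f(X)|\le t/8$ with probability at least $1-2n^{-2}$ given $X$. Hence
$$\tfrac12P_X(hf<-t/2)\ \le\ p_t(h)\ \le\ P_X(hf\le-t/8)+2n^{-2}.$$
The powers of two up to $8|f|$ sum to at most $16|f|$, so the upper bound gives
$$\mathbb E\,\Phi(h)\le16\,\mathcal E(h)+4n^{-2}. \tag{9}$$

Choose $\tau\in\mathcal T$ with $\tau\asymp n^{-1/(2+\beta)}$. The lower bound on $p_t$ and TMC give
$$\mathcal E(h)\le C_\beta\tau^{1+\beta}+2\sum_{t\ge\tau}t\,p_t(h).$$
By Chernoff's inequality and a union bound, with probability at least $1-1/n$, all histograms and scales satisfy
$$p_t(h)\le2\hat p_t(h)+16(\log n)/N_t .$$
Moreover, $N_t\gtrsim nt^2/\log^2n$ and $\Phi(\hat h_n)\le\Phi(h_{j^*})$. On this event, therefore,
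$$\mathcal E(\hat h_n)\lesssim\tau^{1+\beta}+\Phi(h_{j^*})+\frac{\log^3n}{n\tau}.$$
By (9) and Proposition 4,
$$\mathbb E\,\mathcal E(\hat h_n)\lesssim\varepsilon+n^{-(1+\beta)/(2+\beta)}\log^3n .$$
The last term is $o(\varepsilon)$, because $\alpha\beta<d$ is equivalent to $\rho<(1+\beta)/(2+\beta)$. ∎

## 5 CONCLUSION

When the smoothness is unknown, the no-gain theorem of Kpotufe et al. (2022) remains true outside the critical range. Inside it, active learning saves a factor of exact order $\log\log n$ in labels. In their full-dimensional setting, the critical range is $1/2\le\alpha\beta<1$ for $d=1$, the single value $\alpha\beta=1$ for $d=2$, and empty for $d\ge3$. One extra ambient dimension enlarges it to $d/2\le\alpha\beta<d$ for every $d$.

The results concern expected risk, binary labels and $\alpha\le1$. Corollary 1 does not cover intervals that reach $\alpha\beta=d$, or whose only critical point is an endpoint. These boundary cases, higher smoothness and the multi-class problem are left open.

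## A TECHNICAL LEMMAS FOR THE UPPER BOUNDS

We keep the notation and conditioning of Section 4.2. Sums over cells run over charged cells of level at most $J$.

The first lemma bounds the total volume of cells that lie near holes. It is a Carleson packing estimate, of a kind that is standard in geometric measure theory (David and Semmes, 1993).

**Lemma A.1.** *Let $D=d$. For every cell $Q$ and every $i\ge1$,*
$$\sum_{C\subseteq Q:\ I(C)=i-1}|C|\ \le\ (i+i^2)\big(1+2^{d(i+i^2)}\big)\,|Q|.$$

*Proof.* Step $i$ is unavailable for every cell in the sum. The first $i$ levels inside $Q$ and the last $i^2$ levels up to $J$ contribute at most $(i+i^2)|Q|$.

For any other such $C$, of level $j$, the ancestor $C^{(i)}$ lies in $Q$ and contains an uncharged cell of level $j+i^2$. Since $C^{(i)}$ is charged, it contains a maximal uncharged cell $H$ whose level lies in $(j-i,\,j+i^2]$.

A given $H$ arises for at most $i+i^2$ values of $j$. For each of them, the cells $C$ with $H\subset C^{(i)}$ have total volume at most $2^{d(i+i^2)}|H|$. The cells $H$ are disjoint subsets of $Q$, and the bound follows. ∎

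**Lemma A.2.** *Let $Q\in\mathcal W$ and $k\ge1$, and let $p_C$ be the probability that $C\subseteq Q$ is a false alarm at stage $k$. Then*
$$\sum_{C\subseteq Q}P_X(C)\,p_C^{1/2}\lesssim2^{-k}P_X(Q).$$

*Proof.* A false alarm either has the wrong sign or has $|\hat f(C)|>8\gamma\ge2|\bar f(C)|$. In both cases
$$|\hat f(C)-\bar f(C)|\ge|\hat f(C)|/2. \tag{10}$$
Since $\hat f(C)^2\ge2^k/(n|C|)$, (3) gives $p_C\le2\exp(-w(C)2^k/16)$. Using $e^{-x}\le2/x^2$ and $w(C)\ge c_d$,
$$P_X(C)\,p_C^{1/4}\lesssim|C|\,w(C)\,e^{-w(C)2^k/64}\lesssim4^{-k}|C|.$$
It therefore suffices to show that
$$\sum_{C\subseteq Q}|C|\,p_C^{1/4}\lesssim k\,P_X(Q).$$
At each level, $\sum_C|C|\le P_X(Q)/c_d$. The value $v(C)$ decreases by a factor $2^d$ per level, starting from $v(Q)\ge1$. We split the levels into three ranges.

*Levels with $v(C)\ge2^k/64$.* Here a false alarm has the wrong sign, so $p_C\le2e^{-c_dv(C)/4}$. These levels contribute $O(P_X(Q))$.

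*Levels with $1/64\le v(C)<2^k/64$.* There are at most $k$ of them, so they contribute $O(kP_X(Q))$.

*Levels with $v(C)<1/64$.* Number them $u=0,1,2,\dots$ from the coarsest. By (3) and (10), a false alarm satisfying (C1) has probability at most $2e^{-4\ell}$. Its fourth root is $O(1/\log n)$, and there are $O(\log n)$ levels. This completes the proof when $D>d$.

Let $D=d$ and consider a false alarm satisfying (C2). Put $i=\min(u,I(C))$ and suppose that $i\ge1$. Then $C^{(i)}\subseteq Q$ and $v(C^{(i)})<1/64$, so $n|C^{(i)}|\bar F_i(C)^2<1/4$. By (10), step $i$ of (C2) forces
$$N(C)\big(\hat f(C)-\bar f(C)\big)^2\ge i^4/4\quad\text{or}\quad n|C^{(i)}|\big(F_i(C)-\bar F_i(C)\big)^2\ge i^4/4 .$$
By (3), this has probability at most $4e^{-c_di^4/16}$. That bound also holds trivially when $i=0$. Its fourth root is
$$\lesssim e^{-c_du^4/64}+e^{-c_dI(C)^4/64}.$$
The first term is summable over the levels. By Lemma A.1, the second contributes at most
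$$|Q|\sum_{i\ge1}(i+i^2)\big(1+2^{d(i+i^2)}\big)e^{-c_d(i-1)^4/64}\ \lesssim\ |Q|\ \le\ P_X(Q)/c_d.\qquad∎$$

The last lemma makes quantitative an observation of Audibert and Tsybakov (2007): a large product $\alpha\beta$ prevents the regression function from crossing the decision level inside the support.

**Lemma A.3.** *Let $D=d$. Fix $j\le j^*$ and $i\ge1$, put $b=\gamma_j2^{-di/4}$ and $\tau=\gamma_j2^{-\alpha i^2}$, and assume that $2\tau\le b$. Consider the cells $Q\in\mathcal W_j$ with $I(Q)\ge i$ for which the Lebesgue average of $\sigma_Qf$ over $Q^{(i)}$ is less than $3b$. Their total volume is*
$$\lesssim\gamma_j^\beta\Big(2^{4di-(\alpha\beta-1)i^2}+2^{-\beta di/4}\Big).$$

*Proof.* Take such a $Q$, and write $\sigma=\sigma_Q$ and $R=Q^{(i)}$. Call the subcells of $R$ of level $j+i^2$ *small*. They are all charged, and $f$ oscillates by at most $\tau$ on each. Let $E=\{x\in R:\sigma f(x)\le2\tau\}$. Distinct ancestors $R$ are disjoint, and we bound their total volume in two cases.

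*Case 1: $E$ fills at least a fraction $2^{-2di}$ of $R$.* Draw $x$ and $y$ independently and uniformly from $R$, and join them by changing one coordinate at a time. With probability at least $2^{-3di}$, we have $x\in Q$ and $y\in E$. Then $\sigma f(x)\ge\gamma_j>2\tau$, so the path meets $\{\sigma f=2\tau\}$.

Each of the $d$ legs of the path has $d-1$ fixed coordinates, which are independent and uniform. The path therefore meets a given small cell with probability at most $d\,2^{-(d-1)i^2}$. It follows that at least $d^{-1}2^{(d-1)i^2-3di}$ small cells meet $\{\sigma f=2\tau\}$.

On each of these cells $\tau\le\sigma f\le3\tau$, and each has mass at least $c_d2^{-di-di^2}|R|$. Hence
$$P_X\big(R\cap\{0<|f|\le3\tau\}\big)\ge(c_d/d)\,2^{-4di-i^2}|R|.$$
By TMC, the ancestors in this case have total volume
$$\lesssim2^{4di+i^2}\tau^\beta=\gamma_j^\beta\,2^{4di-(\alpha\beta-1)i^2}.$$

*Case 2: $E$ fills less than a fraction $2^{-2di}$ of $R$.* By the Hölder condition, $\sigma f\ge-2^i\gamma_j$ on $R$. So $E$ contributes at least $-2^{i-2di}\gamma_j\ge-b$ to the average of $\sigma f$. Off $E$, $\sigma f$ is positive.

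If $\sigma f>8b$ held on half of $R$, the average would be at least $3b$, contrary to the assumption. Hence $\{2\tau<\sigma f\le8b\}$ fills at least a fraction $\frac12-2^{-2di}\ge\frac14$ of $R$. The small cells meeting this set lie in $\{0<|f|\le9b\}$, and their total mass is at least $c_d|R|/4$. By TMC, the ancestors in this case have total volume
$$\lesssim b^\beta=\gamma_j^\beta\,2^{-\beta di/4}.\qquad∎$$
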